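\documentclass[a4paper,reqno]{amsart}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{tikz}
\usetikzlibrary{positioning}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem*{standingassumption}{Standing Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\st}{\text{s.t.}}
\DeclareMathOperator{\proj}{proj}
\DeclareMathOperator{\conv}{conv}

\begin{document}

\title[On Removing Pessimistic Coupling Constraints in One Step]
{On Removing Coupling Constraints from Pessimistic Linear Bilevel
  Problems in One Step}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
  Henke, Lefebvre, Schmidt, and Thürauf proved that a pessimistic
  linear bilevel problem with coupling constraints can be turned, in
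  polynomial time, into a pessimistic or an optimistic problem without
  such constraints while keeping its globally optimal solutions.
  Their proof passes through three reformulations and applies an exact
  penalty theorem for bilevel problems twice.
  In this note, we give a short proof that uses a single linear min-max
  problem, which serves as the pessimistic and as the optimistic
  reformulation at once.
  Its penalty term is concave, so exactness follows from the
  decomposition theorem for polyhedra and Cramer's rule.
  No optimality conditions or duality arguments are needed, and the
  penalty parameter is given by a formula.
\end{abstract}

\keywords{Bilevel optimization, Pessimistic bilevel optimization,
  Coupling constraints, Min-max problems, Exact penalization}
\subjclass[2020]{90Cxx, 91A65}

\maketitle

\section{Introduction}
\label{sec:introduction}

In a bilevel problem, a leader takes a decision that enters the
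optimization problem of a follower, and the follower's reply in turn
affects the leader; see Dempe~\cite{Dempe} for an introduction.
Two modeling choices are relevant for this note.
The first concerns ties between optimal replies, which are broken in
favor of the leader in the optimistic model and against her in the
pessimistic one.
The second is whether the reply may appear in the leader's constraints,
which are then called coupling constraints.
A pessimistic leader has to satisfy these for all optimal replies
simultaneously; see Wiesemann et al.~\cite{Wiesemann}.

Concerning the first choice, Zeng~\cite{Zeng} showed how to pass from
pessimistic to optimistic problems.
His idea is to let the leader name a feasible reply and to let the
follower search for the most harmful reply among those that are at
least as good for him.
Nonlinear versions of this approach are studied by Lampariello et
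al.~\cite{Lampariello} and by Parra and Salas~\cite{Parra}, and Aussel
et al.~\cite{Aussel} use a related fixed-point formulation for problems
with several followers.

Concerning the second choice, Henke et al.~\cite{Henke-opt} penalized
the coupling constraints of optimistic linear problems exactly.
Their argument uses the follower's Karush--Kuhn--Tucker (KKT)
conditions, the big-$M$ values of Buchheim~\cite{Buchheim}, and
augmented Lagrangian duality for mixed-integer
problems~\cite{Feizollahi,Gu}.
Sugishita and Carvalho~\cite[Section~3.2]{Sugishita} pointed out that
this result needs a boundedness assumption and gave a more direct proof.
They split the bilevel feasible set into polyhedra by means of the KKT
conditions and bound the encoding length of optimal points in each piece.

Henke et al.~\cite{Henke-pess} brought the two choices together.
They proved that a pessimistic linear bilevel problem with coupling
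constraints has the same globally optimal solutions as a suitable
pessimistic problem without coupling constraints, and also as a suitable
optimistic one.
They first apply Zeng's reformulation and then the penalty theorem
of~\cite{Henke-opt}.
To return to a pessimistic problem, they copy the follower's variables
once more, introduce a new coupling constraint, and penalize a second
time.
The parameters are computed using a result of Lefebvre and
Schmidt~\cite{Lefebvre}.
The simplest proof that we can assemble from the literature replaces the
penalty theorem with that of~\cite{Sugishita}, but it still has all of
these stages.

The contribution of this note is a proof with one reformulation and one
penalization.
We modify Zeng's construction so that the leader names one reply
\emph{per coupling constraint} and has to satisfy that constraint at the
named reply herself.
The follower then only measures how much worse a reply can be than the
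named one, and the leader pays for the difference.
This leads to a zero-sum game, which shortens the proof in two places.
First, tie-breaking is irrelevant in such a game, so there is no need to
return from an optimistic problem to a pessimistic one.
Second, the penalty term is concave, so it is enough to inspect the
basic points of the leader's polyhedron and we never have to describe a
bilevel feasible set.
The exactness of concave penalties over polytopes is a classical idea;
see Raghavachari~\cite{Raghavachari} and Le Thi et al.~\cite{LeThi}.
So is penalizing the follower's optimality gap; see White and
Anandalingam~\cite{White}.
We size the parameter by the same kind of estimate as
in~\cite{Sugishita}.
None of these results is invoked below, where we only rely on textbook
facts about polyhedra.

\section{Problem Statement}
\label{sec:problem-statement}

We use the notation of~\cite{Henke-pess}.
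For a decision $x \in X \subseteq \R^{n_x}$ of the leader, let
$S(x) \subseteq \R^{n_y}$ be the set of optimal solutions to
\begin{equation}
  \label{eq:ll}
  \min_y \quad f^\top y \quad \st \quad Cx + Dy \geq b.
\end{equation}
Our main object is the pessimistic problem
\begin{equation}
  \label{eq:pess-cc}
  \min_{x \in X} \quad c^\top x
  \quad \st \quad
  Ax + By \geq a \quad \text{for all } y \in S(x).
\end{equation}
Its coupling constraints are indexed by $i \in [m] := \{1, \dots, m\}$,
and $A_{i\cdot}$ and $B_{i\cdot}$ denote the corresponding rows.
A pessimistic problem without coupling constraints has the form
\begin{equation}
  \label{eq:pess}
  \min_{x \in X} \quad c^\top x + \max_y \{ d^\top y : y \in S(x) \}.
\end{equation}
The optimistic counterparts with and without coupling constraints are
\begin{align}
  & \min_{x \in X} \quad c^\top x
    + \min_y \{ d^\top y : y \in S(x), \ Ax + By \geq a \},
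    \label{eq:opt-cc}
  \\
  & \min_{x \in X} \quad c^\top x
    + \min_y \{ d^\top y : y \in S(x) \}.
    \label{eq:opt}
\end{align}
If $d$ is a negative multiple of~$f$, then $d^\top y$ is constant
on~$S(x)$.
In this case, Problems~\eqref{eq:pess} and~\eqref{eq:opt} coincide and
we speak of a \emph{min-max problem}.

\begin{standingassumption}
  \leavevmode
  \begin{enumerate}
  \item[(i)] Problem~\eqref{eq:ll} has a non-empty and compact feasible
    set for each $x \in X$.
  \item[(ii)] The set $X$ is given by finitely many linear inequalities
    and all data are rational.
  \item[(iii)] Problem~\eqref{eq:pess-cc} is feasible and $c^\top x$ is
    bounded from below on~$X$.
  \end{enumerate}
\end{standingassumption}

This is the setting of~\cite{Henke-pess}.
Feasibility is not listed separately there, but the problem is taken to
be solvable.
This is also a hypothesis of the penalty theorem of~\cite{Henke-opt}
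applied there, which fails for infeasible problems;
see~\cite[Remark~1]{Sugishita}.
The set~$X$ may be unbounded and need not have a vertex.
After multiplying $f$ and all constraints by positive integers, we may
assume that $A$, $B$, $a$, $C$, $D$, $b$, $f$, and the description
of~$X$ are integral.
This takes polynomial time and does not change the problem.

As in~\cite{Henke-pess}, a solution consists of the leader's variables
only.
If a reformulation gives additional variables to the leader, solution
sets are compared after the projection~$\proj_x$ onto the original ones.

\section{An Equivalent Min-Max Reformulation}
\label{sec:reformulation}

Figure~\ref{fig:proof} shows the plan of the proof.
We construct the min-max problem in Section~\ref{sec:concave} and
choose its parameter in Section~\ref{sec:penalty}, which completes the
proof of the main result, Theorem~\ref{thm:main}.
Section~\ref{sec:other} is a supplement on the remaining three models.

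\begin{figure}[ht]
  \centering
  \begin{tikzpicture}[node distance=1.9cm, font=\small,
    box/.style={draw, rounded corners, align=center,
      minimum height=1.4cm}]
    \node (A) [box] {Pessimistic\\with coupling\\constraints};
    \node (B) [box, right=of A] {Linear problem\\with one concave\\constraint};
    \node (C) [box, right=of B] {Min-max\\without coupling\\constraints};
    \draw[->, thick] (A) -- node[above] {Lemma~\ref{lem:zero}} (B);
    \draw[->, thick] (B) -- node[above] {Lemma~\ref{lem:penalty}} (C);
  \end{tikzpicture}
  \caption{Structure of the Proof}
  \label{fig:proof}
\end{figure}

\subsection{From Coupling Constraints to One Concave Constraint}
\label{sec:concave}

The new leader chooses $w = (x, y^1, \dots, y^m)$ from the polyhedron
\begin{equation*}
  W := \bigl\{ w : x \in X, \ Cx + Dy^i \geq b, \
  A_{i\cdot} x + B_{i\cdot} y^i \geq a_i
  \text{ for all } i \in [m] \bigr\}.
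\end{equation*}
One may read $y^i$ as her guess of the worst reply for the $i$-th
coupling constraint.
The new follower tries to refute these guesses by steps
$s = (s^1, \dots, s^m)$ and solves
\begin{equation}
  \label{eq:new-ll}
  \begin{aligned}
    \min_s \quad & \sum_{i=1}^m B_{i\cdot} s^i
    \\
    \st \quad & Cx + D(y^i + s^i) \geq b, \quad f^\top s^i \leq 0
    \quad \text{for all } i \in [m].
  \end{aligned}
\end{equation}
For $w \in W$, the feasible set of this problem is compact and
contains~$s = 0$.
Hence, its set~$T(w)$ of optimal solutions is non-empty and its optimal
value can be written as $-p(w)$ with $0 \leq p(w) < \infty$.
For $\kappa > 0$, our reformulation is
\begin{equation}
  \label{eq:minmax}
  \min_{w \in W} \quad c^\top x
  + \max_s \Bigl\{ -\kappa \sum_{i=1}^m B_{i\cdot} s^i :
  s \in T(w) \Bigr\}.
\end{equation}
It has no coupling constraints because $s$ does not occur in the
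description of~$W$.
Moreover, it is a min-max problem: the objective function equals
$c^\top x + \kappa p(w)$, no matter whether we maximize or minimize
over~$T(w)$.

\begin{lemma}
  \label{lem:zero}
  The feasible set of Problem~\eqref{eq:pess-cc} is
  $\proj_x(\{ w \in W : p(w) = 0 \})$.
\end{lemma}
\begin{proof}
  Let $x$ be feasible and let $y^i$ minimize $B_{i\cdot} y$ over the
  non-empty and compact set~$S(x)$.
  Then, $w = (x, y^1, \dots, y^m) \in W$.
  Every feasible point~$s$ of~\eqref{eq:new-ll} satisfies
  $y^i + s^i \in S(x)$ and, thus, $B_{i\cdot} s^i \geq 0$ for all~$i$.
  Hence, $p(w) = 0$.

  Conversely, let $w \in W$ with $p(w) = 0$, let $y \in S(x)$, and let
  $i \in [m]$.
  Since $f^\top y \leq f^\top y^i$, setting $s^i = y - y^i$ and
  $s^j = 0$ for $j \neq i$ gives a feasible point of~\eqref{eq:new-ll}.
  Its objective value $B_{i\cdot}(y - y^i)$ is at least $-p(w) = 0$, so
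  $A_{i\cdot} x + B_{i\cdot} y \geq A_{i\cdot} x + B_{i\cdot} y^i
  \geq a_i$.
\end{proof}

\subsection{From the Concave Constraint to an Exact Penalty}
\label{sec:penalty}

We recall two facts about a non-empty polyhedron
$P = \{ u : Mu \geq h \}$.
Call $u \in P$ \emph{basic} if it is obtained by solving a non-singular
square subsystem of $Mu = h$, possibly the empty one, and setting the
remaining coordinates to zero.
\begin{enumerate}
\item[(F1)] The set $V$ of basic points is finite and
  $P = \conv(V) + \{ r : Mr \geq 0 \}$.
  In particular, a linear function with a finite optimum over~$P$
  attains it on~$V$.
\item[(F2)] Let $M$ and $h$ be integral, let $M$ have at most
  $N \geq 1$ columns and entries of absolute value at most $H \geq 1$,
  and set $\Delta := (NH)^N$.
  Then, for every basic point~$u$, there is an integer
  $q \in [1, \Delta]$ such that $qu$ is integral.
  If also $\|h\|_\infty \leq H$, then $\|u\|_\infty \leq \Delta$.
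\end{enumerate}
The first fact is the decomposition theorem for polyhedra, since every
minimal face contains a basic point; see
Schrijver~\cite[Theorems~8.4 and~8.5]{Schrijver}.
The second one is Cramer's rule, since a determinant of order $k \leq N$
with entries in $[-H, H]$ has absolute value at most
$k! \, H^k \leq \Delta$.

\begin{lemma}
  \label{lem:penalty}
  Let $W = \{ w : Mw \geq h \}$ and
  $p(w) = \max_s \{ g^\top s : Ew + Gs \geq e \}$ be given by integers
  of absolute value at most $H \geq 1$.
  Let $N$ be the dimension of $(w, s)$ and $\Delta := (NH)^N$.
  Suppose that $p$ is finite and non-negative on~$W$ and has a zero
  in~$W$, and that $\ell^\top w$ is bounded from below on~$W$.
  Then, for $\kappa \geq 2 \|\ell\|_1 \Delta^3 + 1$, the problems
  \begin{equation}
    \label{eq:two-problems}
    \min_{w \in W} \ \{ \ell^\top w : p(w) = 0 \}
    \qquad \text{and} \qquad
    \min_{w \in W} \ \ell^\top w + \kappa p(w)
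  \end{equation}
  are solvable and have the same optimal value and the same optimal
  solutions.
\end{lemma}
\begin{proof}
  Let $V$ be the set of basic points of~$W$.
  By~(F1), every $w \in W$ can be written as $w = \bar{v} + r$ with a
  convex combination $\bar{v} = \sum_{v \in V} \lambda_v v$ and
  $Mr \geq 0$.
  The function~$p$ is concave on~$W$ because the pairs $(w, s)$ with
  $Ew + Gs \geq e$ form a convex set.
  Along the ray $\{ \bar{v} + tr : t \geq 0 \} \subseteq W$, both the
  linear objective and~$p$ are concave and bounded from below, and
  hence non-decreasing.
  Therefore,
  \begin{equation}
    \label{eq:average}
    \ell^\top w \geq \sum_{v \in V} \lambda_v \, \ell^\top v
    \qquad \text{and} \qquad
    p(w) \geq p(\bar{v}) \geq \sum_{v \in V} \lambda_v \, p(v).
  \end{equation}

  Next, let $v \in V$.
  By~(F2), we have $|\ell^\top v| \leq \|\ell\|_1 \Delta$, and $qv$ is
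  integral for some integer $q \in [1, \Delta]$.
  Thus, $q \, p(v) = \max_s \{ g^\top s : Gs \geq q(e - Ev) \}$ is the
  value of a linear problem with integral data.
  By~(F1) and~(F2), this value has a denominator of at most~$\Delta$.
  Consequently, either $p(v) = 0$ or $p(v) \geq \Delta^{-2}$.

  Applying~\eqref{eq:average} to a zero of~$p$ shows that $p$ has a zero
  in~$V$.
  Among the zeros in~$V$, let $v^*$ have the smallest value
  $\gamma := \ell^\top v^*$.
  Then,
  \begin{equation*}
    \ell^\top v + (\kappa - 1) \, p(v) \geq \gamma
    \quad \text{for all } v \in V.
  \end{equation*}
  Indeed, this holds by the choice of~$v^*$ if $p(v) = 0$, and otherwise
  the left-hand side is at least
  $-\|\ell\|_1 \Delta + 2 \|\ell\|_1 \Delta \geq \gamma$.
  By~\eqref{eq:average}, the inequality extends from~$V$ to~$W$, i.e.,
  \begin{equation*}
    \ell^\top w + \kappa p(w) \geq \gamma + p(w)
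    \quad \text{for all } w \in W.
  \end{equation*}
  Hence, both problems in~\eqref{eq:two-problems} have the optimal
  value~$\gamma$, attained at~$v^*$, and both have the solution set
  $\{ w \in W : p(w) = 0, \ \ell^\top w = \gamma \}$.
\end{proof}

The two lemmas yield the main result of~\cite{Henke-pess}.

\begin{theorem}
  \label{thm:main}
  Let $N := n_x + 2 m n_y$, let $H$ be the maximum of~$1$ and the
  absolute values of the entries of $A$, $B$, $a$, $C$, $D$, $b$, $f$,
  and the description of~$X$, and set
  \begin{equation*}
    \kappa := 2 \|c\|_1 (NH)^{3N} + 1.
  \end{equation*}
  Let $\mathcal{S}$ and $\hat{\mathcal{S}}$ be the sets of globally
  optimal solutions to Problems~\eqref{eq:pess-cc}
  and~\eqref{eq:minmax}, respectively, where the latter is read either
  as a pessimistic or as an optimistic problem without coupling
  constraints.
  Then,
  \begin{equation*}
    \mathcal{S} = \proj_x(\hat{\mathcal{S}}) \neq \emptyset
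  \end{equation*}
  and the optimal values agree.
  Moreover, Problem~\eqref{eq:minmax} has polynomial size and can be
  constructed in polynomial time.
\end{theorem}
\begin{proof}
  Take $W$ and $p$ from Section~\ref{sec:concave} and
  $\ell^\top w := c^\top x$.
  By Lemma~\ref{lem:zero}, the first problem in~\eqref{eq:two-problems}
  projects onto Problem~\eqref{eq:pess-cc}.
  The second one is Problem~\eqref{eq:minmax} in either reading.
  By Assumption~(iii), $p$ has a zero in~$W$ and $\ell^\top w$ is
  bounded from below on~$W$, so Lemma~\ref{lem:penalty} applies.
  Finally, Problem~\eqref{eq:minmax} consists of $O(m)$ copies of the
  input data and of the number~$\kappa$, and $(NH)^{3N}$ has
  $O(N \log(2NH))$ bits.
\end{proof}

Note that Problem~\eqref{eq:minmax} again has rational data, non-empty
and compact lower-level feasible sets, and an objective function that is
bounded from below.
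It also reveals infeasible input.
Since Lemma~\ref{lem:zero} does not use Assumption~(iii),
Problem~\eqref{eq:pess-cc} is infeasible if and only if $W$ is empty or
$p$ is positive on all of~$W$.

\subsection{From the Other Models to Min-Max Problems}
\label{sec:other}

On its way, the proof in~\cite{Henke-pess} also reformulates optimistic
problems.
We did not need this, but it follows from Lemma~\ref{lem:penalty} as
well.
In addition, Assumption~(iii) can be weakened to solvability.

\begin{corollary}
  \label{cor:all}
  Consider any of the Problems~\eqref{eq:pess-cc}--\eqref{eq:opt} under
  Assumptions~(i) and~(ii) only, and suppose that it has a finite
  optimal value that is attained.
  Then, one can construct in polynomial time a min-max problem without
  coupling constraints that has the same optimal value and, after
  projection, the same globally optimal solutions.
\end{corollary}
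\begin{proof}
  We first write the given problem as the first problem
  in~\eqref{eq:two-problems}.
  For~\eqref{eq:pess-cc}, this is Lemma~\ref{lem:zero}.
  Problem~\eqref{eq:pess} is an instance of~\eqref{eq:pess-cc} with
  leader variables $(x, \tau) \in X \times \R$, objective
  $c^\top x + \tau$, and coupling constraint $\tau \geq d^\top y$.
  For~\eqref{eq:opt-cc} and its special case~\eqref{eq:opt}, we take
  $w = (x, y)$, $\ell = (c, d)$, and
  \begin{align*}
    W & = \{ (x, y) : x \in X, \ Cx + Dy \geq b, \ Ax + By \geq a \},
    \\
    p(w) & = \max_s \{ -f^\top s : Cx + D(y + s) \geq b \}.
  \end{align*}
  On~$W$, this function is finite and non-negative, and it vanishes if
  and only if $y \in S(x)$.

  In each case, the only hypothesis of Lemma~\ref{lem:penalty} that may
  fail is that $\ell^\top w$ is bounded from below on~$W$.
  Write an optimal solution to the first problem
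  in~\eqref{eq:two-problems} as $w = \bar{v} + r$ according to~(F1).
  The function $t \mapsto p(\bar{v} + tr)$ is concave and non-negative
  on $[0, \infty)$ and vanishes at $t = 1$, so it vanishes identically.
  Optimality of~$w$ now gives $\ell^\top r \geq 0$, and the optimal
  value is at least $\ell^\top \bar{v} \geq -\|\ell\|_1 \Delta$.
  Adding the inequality $\ell^\top w \geq -\|\ell\|_1 \Delta$ to~$W$
  therefore removes no zero of~$p$.
  We scale it to be integral and apply Lemma~\ref{lem:penalty} with $H$
  and~$\Delta$ recomputed for the new system, whose encoding length is
  still polynomial.
  The second problem in~\eqref{eq:two-problems} is the desired min-max
  problem, in which the follower solves the linear problem
  defining~$p$.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

A single min-max problem suffices to remove the coupling constraints
from a pessimistic linear bilevel problem.
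Once the leader has to name a worst reply for each constraint, the two
players have opposite objectives.
The optimistic and the pessimistic model then coincide, and exactness of
the penalty reduces to an estimate at the basic points of one
polyhedron.

The construction gives $m$ copies of the follower's variables to the
leader, whereas Zeng's optimistic reformulation gives her only one.
Moreover, our value of~$\kappa$ is chosen to keep the proof short and is
far too large for numerical use.
Smaller values for structured problem classes would be needed to turn
the reformulation into a practical method.

\end{document}
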